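# Chaotic Fictitious Play in Three-Person Matching Pennies

Claude

*Autonomous unpublished manuscript*

Jordan (1993) showed that fictitious play approaches a hexagonal limit cycle in a three-person matching-pennies game. This paper shows that his result does not extend to all games with the same pure best replies. We construct an open set of such games, each with a unique Nash equilibrium, and an open set of initial beliefs. Players respond to the product of their opponents' marginal frequencies. From each of these beliefs, in almost every one of these games, discrete-time fictitious play is chaotic: the order in which strategy profiles are played has positive entropy, and the cluster set of beliefs contains uncountably many disjoint line segments. In continuous time the same holds in every one of the games, from almost every one of the beliefs. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

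## 1. Introduction

The standard examples in which fictitious play fails to converge still yield a sharp prediction. In the 3×3 games of Shapley (1964), beliefs approach a hexagon. Jordan (1993) obtained a hexagon in a 2×2×2 game, in which each of three players shows a coin and tries to match or mismatch a neighbor. His Theorem 4.11 shows that this cycle attracts all sufficiently firm initial beliefs outside one line segment.

Shapley's cycle depends only on inequalities among the payoffs. Jordan points this out, and suggests that his own theorem survives small payoff perturbations (his 4.16 and 4.12). It is natural to ask whether it, too, depends only on inequalities. Suppose that the rules for winning and losing are kept, but that each player's stake may depend on the other two coins. The equilibrium is still unique, and the pure best replies still run through the same six profiles.

This paper shows that there may nevertheless be no convergence to a cycle of any length. On an open set of stakes, and from an open set of initial beliefs, one player occasionally abandons a winning strategy for a short time. For almost all of these stakes, the pattern of relapses has positive entropy, and beliefs accumulate on a set too large to be covered by countably many polygons. The game is as small as a robust example can be, since fictitious play approaches equilibrium in nondegenerate 2×n games (Berger, 2005).

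The closest earlier results concern continuous time. Cowan (1992) found a numerical example in which fictitious play contains a subshift of finite type. Building on Sparrow *et al.* (2008), van Strien and Sparrow (2011) proved the existence of such subshifts in a family of 3×3 games, and reported numerical evidence that almost all paths are chaotic for some parameters. These theorems produce some chaotic paths, but do not show that a typical path is chaotic. Nor do they determine the behavior of the discrete-time process, whose rounding errors are amplified by the very instability that causes chaos. I know of no earlier proof that discrete-time fictitious play is chaotic for a set of games of positive measure.

Two ideas are borrowed from dynamical systems. The first is Nordmark's (1991, 1997) discovery that a weakly stable cycle can become chaotic when it grazes a switching surface (see also Chin *et al.*, 1994). The second is to study a single orbit by varying a parameter, as Brucks and Misiurewicz (1996) do for tent maps. What is added here is a matching-pennies game in which grazing occurs, and a counting argument which shows that rounding errors almost never remove the chaos.

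Section 2 defines the games and the dynamics. Section 3 states the theorem and describes the example, and Section 4 gives the proof. The computations for a single round of play are in the Appendix.

## 2. Matching Pennies with Unequal Stakes

**2.1. Definitions.** Each of three players chooses heads ($H$) or tails ($T$). A point $p=(x,y,z)$ of $Q=[0,1]^3$ lists their probabilities of heads. Player $i$'s *gain* $g_i(p)$ is the expected payoff of $H$ minus that of $T$ when the others randomize independently according to $p$. It does not depend on the $i$th coordinate, and is affine in each of the others separately.

A game is a *matching-pennies game* if, at every pure profile, player 1 strictly prefers to match player 2, player 2 strictly prefers to match player 3, and player 3 strictly prefers to differ from player 1. These games form an open subset of the payoff space $\mathbb R^{24}$, and "almost every" refers to Lebesgue measure. In each of them, best replies generate the cycle

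$$TTT\to TTH\to THH\to HHH\to HHT\to HTT\to TTT. \tag{1}$$

**2.2. PROPOSITION.** *Every matching-pennies game has a unique Nash equilibrium.*

*Proof.* If one player used a pure strategy, the best replies of the other two would be pure and would lead that player to deviate. So all three are indifferent. This means that $y=\phi_1(z)$, $z=\phi_2(x)$ and $x=\phi_3(y)$, where each $\phi_i$ is a fractional linear or constant map of $[0,1]$ into $(0,1)$. The fixed points of the composition are the zeros of a polynomial of degree at most two with opposite signs at 0 and 1. There is exactly one. ∎

**2.3. Dynamics.** Let $p\in Q$ and $t_0\ge1$. A *path from* $(p,t_0)$ starts at date $t_0$ with *counts* $(X,Y,Z)=t_0p$. Beliefs at date $t$ are $(X,Y,Z)/t$.

In *discrete time*, each player chooses a pure best reply at the dates $t_0,t_0+1,\dots$, and each choice of heads adds one to that player's count. Ties may be broken in any way. For interior $p$, this is naive Bayesian learning from independent beta priors. We interpolate the counts linearly between dates.

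In *continuous time*, player $i$'s count grows at rate 1 where $g_i>0$, at rate 0 where $g_i<0$, and at a rate in $[0,1]$ where $g_i=0$.

**2.4. PROPOSITION.** *Suppose that the gains in a matching-pennies game are affine functions of $p$. Then a single hexagon is the cluster set of beliefs for every continuous-time path whose initial best replies are unique and form a profile in* (1).

*Proof.* While the profile $s$ is played, $tg_i$ changes at the constant rate $g_i(s)$. At each profile in (1), $|tg_i|$ falls for the one losing player and rises for the other two. So play follows (1).

Just after a switch, let $A$ and $A'$ be the values of $|tg_i|$ for the next two players to switch, in that order. At the following switch the corresponding pair is $(c_1A+A',\,c_2A)$, with constants $c_1,c_2>0$. Here $c_2$ is the absolute rate of the previous switcher divided by that of the current one. A player's rate is unaffected by that player's own switch, so the six values of $c_2$ have product one.

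The matrix for a full cycle is therefore positive with determinant one, and its Perron root exceeds one. Hence the stage lengths are asymptotically geometric, in proportions that do not depend on the path. It follows that beliefs converge at each of the six turning points. ∎

**2.5. Remarks.** Proposition 2.4 is included only for contrast. Its argument goes back to Glass and Pasternack (1978). For more on stable cycles of play, see Gaunersdorfer and Hofbauer (1995) and Biggar and Papadimitriou (2026). The same argument applies to any matching-pennies game if players respond to the *joint* frequencies of their opponents' choices. The example below thus relies both on three-way payoff interactions and on the players' belief that their opponents act independently.

## 3. Nonconvergence to a Limit Cycle

**3.1. Definitions.** A *round* is one passage through (1), possibly interrupted by one *relapse* $HHT\to THT\to HHT$. If a path consists of infinitely many rounds, its *record* is the binary sequence whose $n$th term is 1 when round $n$ contains a relapse. For $\lambda>1$, such a path is *$\lambda$-chaotic* if

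(i) for every $L\ge1$, at least $\lambda^L$ distinct blocks of length $L$ occur infinitely often in its record; and

(ii) the cluster set of its beliefs contains uncountably many disjoint line segments of positive length.

**3.2. THEOREM.** *There exist a nonempty open set $\mathcal G$ of matching-pennies games, a nonempty open set $B\subset Q$, and $\lambda>1$ with the following properties.*

(a) *For every $p\in B$ and $t_0\ge1$, in almost every game in $\mathcal G$, every discrete-time path from $(p,t_0)$ is $\lambda$-chaotic.*

(b) *In every game in $\mathcal G$, for almost every $p\in B$, the continuous-time path from $(p,1)$ is $\lambda$-chaotic.*

**3.3. Remarks.** By (i), the order of play is not eventually periodic. By (ii), beliefs converge neither to a point nor to a polygon. The exceptional set of games in (a) depends on $(p,t_0)$, but countably many such sets can be discarded together. So in almost every game in $\mathcal G$, the conclusion of Jordan's Theorem 4.11 fails for every rational $p\in B$ and every integer $t_0\ge1$.

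**3.4. The games.** Consider the gains

$$
\begin{aligned}
g_1&=1+ez-(1-y)(c-dz),\\
g_2&=\kappa(z-\sigma)+mx(z-\theta),\\
g_3&=\kappa+ky-x-hxy.
\end{aligned}\tag{2}
$$

For $\kappa,m>0$, these nine parameters are local coordinates on the space of gain triples, modulo positive rescaling of each gain. Open sets and null sets of parameters therefore give open sets and null sets of games. The *reference values* are

$$\kappa=0,\quad c=4,\quad d=3,\quad e=0,\quad \theta=\tfrac4{11},\quad k=\tfrac67,\quad h=\tfrac{95}7,\quad m=\tfrac{44}{595}(12\sigma-9),$$

where $\sigma\in(\frac34,1)$ is chosen in the Appendix. Nearby parameters define a matching-pennies game whenever $\kappa>0$ and $c>1+d+e$.

**3.5. The reference round.** Put $\rho=Y/X$ and $\chi=Z/X$, with reference values $\frac{16}{15}$ and $\frac8{15}$. A path is *at rest* if $(\rho,\chi)$ is near these values and $\frac14<x<\frac12$. All three players then choose tails, and continue to do so for a long time if $\kappa$ is small. Define

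$$U=\frac{X-kY}{3\kappa}.$$

Measure dates and counts in units of $U$, writing $\tau=t/U$. At the reference values, in the limit $\kappa\to0$, the next round is as follows.

| Dates | Profile | Counts | Function whose zero ends the stage |
|---|---|---|---|
| 0–3 | $TTT$ | $(0,0,0)$ | $\tau^2g_3/\kappa=\tau(\tau-3)$ |
| 3–12 | $TTH$ | $(0,0,\tau-3)$ | $\tau^2g_2/\kappa=\tau(Z-\sigma\tau)+35m(Z-\theta\tau)$ |
| 12–18 | $THH$ | $(0,\tau-12,\tau-3)$ | $\tau^2g_1=(\tau-18)(\tau+6)$ |
| 18–19 | $HHH$ | $(\tau-18,\tau-12,\tau-3)$ | $\tau^2g_3=-\frac{24}7(\tau-19)(4\tau-45)$ |
| 19–44 | $HHT$ | $(\tau-18,\tau-12,16)$ | $\tau^2g_2=m(\tau-18)(16-\frac4{11}\tau)$ |
| 44–48 | $HTT$ | $(\tau-18,32,16)$ | $\tau^2g_1=-(\tau-48)(3\tau-32)$ |

The final counts are $(30,32,16)$, so $\rho$ and $\chi$ return to their reference values.

In the fifth stage $\tau^2g_1=(\tau-24)^2$, so player 1 is indifferent for an instant. A small perturbation can split the double root. Player 1 then relapses for a time equal to the square root of the discriminant. This square root is the source of the instability.

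**3.6. LEMMA.** *Near the reference values there are functions $\Xi(\rho,\chi)\in\mathbb R$ and $\Phi(\rho,\chi,\beta)\in\mathbb R^3$, defined for $\beta$ near zero and smooth jointly in their arguments and the nine parameters, with the following properties.*

(a) *Let $\kappa>0$. A path at rest, with $U$ sufficiently large, makes one round and comes to rest with counts $U\Phi(\rho,\chi,\beta)+O(1)$. Here $\beta U$ is the length of the relapse, and*

$$\beta=\sqrt{\max(\xi,0)}\quad\text{for some}\quad \xi=\Xi(\rho,\chi)+O(1/U).$$

*The required size of $U$ and the error bounds are uniform in the parameters, including $\kappa$. In continuous time the path is unique and the errors vanish.*

(b) *When $\kappa=0$, neither $\Xi$ nor $\Phi$ depends on $\chi$. At the reference values, with $\beta=0$, we have $\Xi=0$, $\partial\Xi/\partial\rho<0$ and $\Phi=(30,32,16)$.*

*Use $\xi=\Xi(\rho,\chi)$ as a coordinate in place of $\rho$. Let $F(\xi,\beta,\chi)$ and $G(\xi,\beta,\chi)$ be the values of $\Xi$ and $\chi$ at the counts $\Phi$. Let $F_0(\xi,\beta)$ be $F$ at $\kappa=0$, and put $\mu=F_0(0,0)$.*

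(c) *The reference value of $\sigma$ can be chosen so that $\partial F/\partial\xi=0.99$ and $\partial F/\partial\beta=-b<0$ at the reference point.*

(d) *At that point $\mu=0$ and $\partial\mu/\partial m\ne0$, so $\mu$ can replace $m$ as a parameter. After this replacement, $\partial\Xi/\partial\theta\neq0$.*

The proof is in the Appendix. From now on $\mu$ replaces $m$. Part (d) says that a change in $\theta$ moves the state $\xi$ associated with given counts, while leaving the return map almost unchanged.

## 4. Separation of Paths

**4.1. Choice of constants.** Fix an interval $I'$ about $\frac8{15}$ and a box about the reference parameters. Take them so small that, for $\chi\in I'$ and $(\xi,\beta)$ near zero,

$$0.989<\partial F/\partial\xi<0.991,\qquad 0.99b<-\partial F/\partial\beta<1.01b,$$

and $|\partial\Xi/\partial\theta|$ is bounded away from zero. By Lemma 3.6(b), we can also require the ratios of the counts $\Phi$ to lie well inside the neighborhood of that lemma, with $G$ in the middle third of $I'$.

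Next choose a small $\mu_0>0$, and then a much smaller $\kappa_0>0$. Consider parameters in the box with $\mu_0<\mu<2\mu_0$ and $0<\kappa<\kappa_0$. The letter $C$ denotes constants independent of $\mu_0$ and $\kappa$. The letter $K$ denotes constants that may depend on $\mu_0$ but not on $\kappa$. Put

$$I=[-3b\sqrt\mu,\,2\mu],\qquad N=\lceil 60\log(1/\mu_0)\rceil,$$

$$f(\xi)=F_0\big(\xi,\sqrt{\max(\xi,0)}\big),\qquad \ell(\xi)=\log(50\mu-\xi).$$

A path is *admissible* if it starts at rest, at a date $t_0\ge1$, with $\chi\in I'$ and $-2\mu<\Xi<0$. A subscript $n=0,1,\dots$ refers to round $n$, and $\xi_n$ is the number provided by Lemma 3.6(a). Thus the $n$th term of the record is 1 exactly when $\xi_n>0$.

**4.2. LEMMA.** *An admissible path consists of infinitely many rounds, with $(\xi_n,\chi_n)\in I\times I'$ and $\frac12\le\kappa U_{n+1}/U_n\le1$. Moreover,*

$$(\xi_{n+1},\chi_{n+1})=(F,G)(\xi_n,\beta_n,\chi_n)+O(1/U_n). \tag{3}$$

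*Every $N$ consecutive rounds include a relapse. Along any orbit in $I\times I'$ of* (3) *without the error term, two indices with $\xi_n=0$ are at least $2N/3$ apart.*

*Proof.* On $I$, the function $f$ increases with slope less than one up to $f(0)=\mu$, and then decreases to $f(2\mu)\ge-2b\sqrt\mu$. Hence $f(I)\subset[-3b\sqrt\mu+\mu,\,\mu]$.

Since $t_0\ge1$, we have $1/U_0\le C\kappa$, so $\xi_0\in I$. Now apply Lemma 3.6 inductively. It gives (3), and shows that $\kappa U_{n+1}/U_n$ is close to $(30-32k)/3=\frac67$. Therefore

$$|\xi_{n+1}-f(\xi_n)|\le C\kappa\le\mu/2,$$

which keeps the state in $I\times I'$. When $\xi_n\le0$, it follows that

$$0.991\,\xi_n+\mu/2\ \le\ \xi_{n+1}\ \le\ 0.989\,\xi_n+3\mu/2 .$$

By the first inequality, a run of nonpositive terms has length at most $56\log(1/\mu)+C<N$.

If $\xi_n=0$, then $\xi_{n+1}\ge\mu/2$, and hence $\xi_{n+2}\le-b\sqrt\mu/2$. By the second inequality, the sequence then stays negative for at least $45\log(1/\mu)-C\ge 2N/3$ steps. ∎

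**4.3. LEMMA.** *Let $\xi,\tilde\xi\in I$ be both nonpositive or both nonnegative, and let $\beta,\tilde\beta$ be the square roots of their positive parts. Then*

$$|\xi-\tilde\xi|+|\beta-\tilde\beta|\le C|f(\xi)-f(\tilde\xi)|. \tag{4}$$

*Also, $|\ell(f(\xi))-\ell(f(\tilde\xi))|$ is at least $(1-C\sqrt\mu)\,|\ell(\xi)-\ell(\tilde\xi)|$ in the first case, and at least $11\,|\ell(\xi)-\ell(\tilde\xi)|$ in the second.*

*Proof.* Inequality (4) follows from the derivative bounds in 4.1, using $|\xi-\tilde\xi|\le3\sqrt\mu\,|\beta-\tilde\beta|$ in the nonnegative case.

In the coordinate $\ell$, the absolute slope of $f$ is

$$|f'(\xi)|\,\frac{50\mu-\xi}{50\mu-f(\xi)}.$$

Let $a>0.98$ be the left derivative of $f$ at zero. For $\xi<0$ we have $f'(\xi)\ge a-C\sqrt\mu$. Since $49<50a$, we also have $50\mu-f(\xi)\le(a+C\sqrt\mu)(50\mu-\xi)$. This gives the first bound.

For $\xi=\beta^2\in(0,2\mu]$, the absolute slope is at least

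$$\frac{0.98b}{2\beta}\cdot\frac{48\mu}{49\mu+1.01b\beta}\ \ge\ \frac{47b\mu}{4.04b\mu+C\mu^{3/2}}\ >\ 11.\qquad∎$$

**4.4. LEMMA.** *There is a constant $R$, independent of $\kappa$, with the following properties. Consider two admissible paths whose records agree in rounds $j,\dots,j+n-1$.*

(a) *Suppose that time is continuous, that the two games are the same, and that $\chi_j=\tilde\chi_j$. Then $|\xi_j-\tilde\xi_j|\le R\,8^{-n/N}$.*

(b) *Suppose that time is discrete, that the parameters differ only in $\theta$, and that the paths begin round $j$ with the same counts. If $8^{n/N}\ge U_j$, then $|\theta-\tilde\theta|\le R/U_j$, and the counts at the end of round $j$ differ by at most $R$ in each coordinate.*

*Proof.* Renumber the rounds so that $j=0$. Put $\Delta=|\theta-\tilde\theta|$, and let $\varepsilon=0$ in case (a) and $\varepsilon=1/U_0$ in case (b). With $f$ the map for the first game, define

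$$\delta_i=|\ell(\xi_i)-\ell(\tilde\xi_i)|,\qquad \eta_i=|\ell(f(\xi_i))-\ell(f(\tilde\xi_i))|,\qquad \omega_i=|\chi_i-\tilde\chi_i|.$$

On $I$ we have $|\ell'|\ge1/(C\sqrt\mu)\ge1$. So (4) gives $|\xi_i-\tilde\xi_i|+|\beta_i-\tilde\beta_i|\le C\eta_i$ for $i<n$.

We first bound the effect of the parameters. Since $F_0(0,0)=\mu$ for every $\theta$, we have $|\partial F_0/\partial\theta|\le C(|\xi|+\beta)$. Taking $\tilde\xi=0$ in (4) gives $|\xi|+\beta\le C(\mu-f(\xi))$. Hence

$$|\partial\,\ell(f(\xi))/\partial\theta|\le C,$$

with a constant that does not depend on $\mu_0$.

Next, $F=F_0+\kappa F_1$ with $F_1$ smooth. Therefore

$$\ell(F)-\ell(F_0)=\kappa F_1\int_0^1\ell'(F_0+s\kappa F_1)\,ds$$

has Lipschitz constant at most $K\kappa$ in $(\xi,\beta,\chi,\theta)$ on the states considered. Finally, $|\partial G/\partial\chi|\le C\kappa$. So for $i<n$, (3) yields

$$
\begin{aligned}
\delta_{i+1}&\ge\eta_i-C\Delta-K\kappa(\eta_i+\omega_i+\Delta)-K\varepsilon,\\
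\omega_{i+1}&\le C(\eta_i+\kappa\omega_i+\Delta+\varepsilon).
\end{aligned}
$$

Put $D_i=\delta_i-\sqrt\kappa\,\omega_i$. For $\kappa_0$ small, these inequalities imply

$$D_{i+1}\ge(1-K\sqrt\kappa)\,\eta_i-\tfrac12\sqrt\kappa\,\omega_i-C\Delta-K\varepsilon. \tag{5}$$

By Lemma 4.3, it follows that

$$D_{i+1}\ge\Lambda_iD_i-C\Delta-K\varepsilon,$$

where $\Lambda_i=10$ if round $i$ has a relapse, and $\Lambda_i=1-C\sqrt\mu$ otherwise.

For $\mu_0$ small, $(1-C\sqrt\mu)^N\ge\frac45$. By Lemma 4.2, the product of any $i$ consecutive factors $\Lambda$ is then at least $\frac45 8^{\lfloor i/N\rfloor}\ge 8^{i/N}/10$. Since $D_n\le K$, solving the recursion backward gives

$$D_0\le CN\Delta+K\varepsilon+K8^{-n/N}. \tag{6}$$

In both cases $\omega_0=0$, so $D_0=\delta_0$. This proves (a).

In case (b), Lemma 3.6(d) gives $|\xi_0-\tilde\xi_0|\ge\Delta/C-C\varepsilon$, and hence

$$D_0\ge\frac{\Delta}{C\sqrt\mu}-K\varepsilon.$$

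Now $N\sqrt\mu\to0$ as $\mu_0\to0$, and $8^{-n/N}\le\varepsilon$ by hypothesis. Comparison with (6) therefore gives $\Delta\le K\varepsilon$.

The bound (6) also holds for $D_1$, with $n-1$ in place of $n$. Thus $D_1\le K\varepsilon$, and (5) with $i=0$ gives $\eta_0\le K\varepsilon$. Consequently $|\beta_0-\tilde\beta_0|\le K\varepsilon$. By Lemma 3.6(a), the final counts differ by at most $CU_0(|\beta_0-\tilde\beta_0|+\Delta)+C\le K$. ∎

**4.5. Remarks.** Lemma 4.4(b) does not say that a record determines $\theta$. The two paths may be rounded differently, and their rounding errors might keep their records together forever. The lemma instead limits the number of ways in which this can happen. In each round the number of possible count vectors grows by a factor independent of $\kappa$, while the interval of games compatible with each vector shrinks by a factor of order $\kappa$.

**4.6. LEMMA.** *Fix $(p,t_0)$ and all parameters except $\theta$, and let $\theta$ range over an interval on which the paths from $(p,t_0)$ are admissible. There is a constant $A$ such that, for every binary word $W$ of length $n$, the set of $\theta$ for which some discrete-time path has a record beginning with $W$ has measure at most $A\,5^{-n/N}$.*

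*Proof.* We may assume that $8^{n/N}\ge U_0$. Let $J$ be the largest integer with $U_0(8/\kappa)^J\le8^{n/N}$. For $j\le J$, Lemma 4.2 gives

$$U_j\le U_0\kappa^{-j}\le8^{(n-j)/N}.$$

So Lemma 4.4(b) applies to any two paths whose records begin with $W$ and which begin such a round $j$ with the same counts.

All count vectors lie in $t_0p+\mathbb Z^3$. Put $M=(2R+1)^3$. By induction, as $\theta$ varies, the paths whose records begin with $W$ have at most $M^J$ different count vectors at the start of round $J$. Each of these vectors confines $\theta$ to an interval of length $R/U_J\le R(2\kappa)^J$. The measure is therefore at most $R(2M\kappa)^J$.

Since $M$ does not depend on $\kappa$, we can choose $\kappa_0$ so small that $2M\kappa\le(\kappa/8)^{4/5}$. The definition of $J$ gives $(\kappa/8)^{J+1}<U_0\,8^{-n/N}$. The lemma follows, because $8^{4/5}>5$. ∎

**4.7. Proof of Theorem 3.2.** Choose parameters as in 4.1 with $c>1+d+e$, and an initial belief in the interior of the admissible set. Let $\mathcal G$ be the set of games defined by a small open box about these parameters, and let $B$ be a small open ball about this belief. Then all paths from $B$ are admissible in all games in $\mathcal G$. Put $\lambda=4^{1/N}$.

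*Property* (i). Suppose that a record violates (i). Then for some $L$ and $n_0$, the record after its first $n_0$ terms is a concatenation of blocks from a set $S\subset\{0,1\}^L$ with $|S|\le4^{L/N}$. Fix $(L,n_0,S)$. At most $2^{n_0}4^{jL/N}$ words of length $n_0+jL$ have this form. By Lemma 4.6, the values of $\theta$ that produce one of them have measure at most

$$A\,2^{n_0}(4/5)^{jL/N},$$

which tends to zero as $j\to\infty$.

The set of games that can produce a given word is a Borel set, because each finite history imposes finitely many weak inequalities on the payoffs. Fubini's theorem, followed by a countable union over $(L,n_0,S)$, proves (i) in case (a).

In case (b), fix the game and use $(x,\Xi,\chi)$ as coordinates on $B$. For fixed $x$ and $\chi$, Lemma 4.4(a) confines the values of $\Xi$ that produce a given word of length $n$ to an interval of length $R\,8^{-n/N}$. The same argument then applies.

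*Property* (ii). We show that (i) implies (ii) for every admissible path. Let $\Omega$ be the set of cluster points of $(\xi_n,\chi_n)$. Let $\Sigma\subset\{0,1\}^{\mathbb N}$ be the set of limit points of the shifts of the record. It is compact and shift invariant, and its blocks are those that occur infinitely often in the record.

Give $\{0,1\}^{\mathbb N}$ the metric $2^{-i}$, where $i$ is the first index of disagreement. By Furstenberg (1967, Proposition III.1), the Hausdorff dimension of a compact shift-invariant set is $\lim_L L^{-1}\log_2 b_L$, where $b_L$ is the number of its blocks of length $L$. So (i) implies that $\Sigma$ has dimension at least $2/N$.

The error in (3) tends to zero, and the map without the error is continuous. Every sequence in $\Sigma$ therefore corresponds to the error-free orbit of some point of $\Omega$, in the sense that it has a 1 wherever $\xi>0$ and a 0 wherever $\xi<0$. By Lemma 4.2, the remaining positions are at least $2N/3$ apart. The sequences corresponding to one point thus form a set of dimension at most $3/(2N)$. Countably many such sets cannot cover $\Sigma$, so $\Omega$ is uncountable.

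Hence $(\rho_n,\chi_n)$ has uncountably many cluster points $(\rho,\chi)$. Before round $n$, beliefs move along the ray through $(1,\rho_n,\chi_n)$, in steps that tend to zero as $n\to\infty$. So each cluster point contributes the segment $\{x(1,\rho,\chi):\frac14\le x\le\frac12\}$ to the cluster set of beliefs. These segments are disjoint. ∎

## 5. Conclusion

The pure best replies of three-person matching pennies guarantee a unique equilibrium, but they do not guarantee that learning settles into a cycle. When stakes depend on both opponents and players treat those opponents as independent, fictitious play can be chaotic for a set of games of positive measure. Any extension of Jordan's theorem to such players must therefore restrict the sizes of the payoffs as well as their order.

The result is local. The sets $\mathcal G$ and $B$ are small, and I have not determined what happens from other initial beliefs. Entropy is measured per round, and the rounds lengthen geometrically, as they do in Jordan's game. The proof also leaves open whether the conclusion holds for naive Bayesian players with general priors.

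## Appendix

*Proof of Lemma 3.6.* Measure dates and counts in units of $U$. The initial counts are $\kappa\zeta(1,\rho,\chi)$, where $\zeta=3/(1-k\rho)$ has reference value 35. From (2),

$$
\begin{aligned}
\tau^2g_1&=\tau^2+eZ\tau-(\tau-Y)(c\tau-dZ),\\
\tau^2g_2&=\kappa\tau(Z-\sigma\tau)+mX(Z-\theta\tau),\\
\tau^2g_3&=\kappa\tau^2+(kY-X)\tau-hXY.
\end{aligned}
$$

Until $X$ or $Y$ changes,

$$\tau^2g_3/\kappa=\tau^2-3\tau-\kappa h\rho\zeta^2. \tag{7}$$

Until $X$ changes,

$$\tau^2g_2/\kappa=\tau(Z-\sigma\tau)+m\zeta(Z-\theta\tau). \tag{8}$$

*Switching dates.* Suppose first that the players switch in the order of the table in 3.5, with a relapse of length $\beta$ in the fifth stage. Each stage then ends at a root of a quadratic in $\tau$. Its coefficients are smooth in $(\rho,\chi,\beta)$, the parameters, and the earlier switching dates. By (7) and (8), this remains true at $\kappa=0$.

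The six reference roots are simple. For the second, this is because (8) is convex during that stage and negative at $\tau=3$. For the others it is visible in the table. The implicit function theorem therefore gives smooth switching dates and smooth final counts $\Phi$. In discrete time, each switch occurs at most $1/U$ after the relevant root. By induction over the six stages, all switching dates are within $O(1/U)$ of these smooth functions, uniformly in $\kappa$.

In the fifth stage, $Z$ and $V=\tau-Y$ are constant, and $\tau^2g_1$ is a monic quadratic with discriminant

$$(cV-eZ)^2-4dVZ.$$

Let $\Xi$ be this discriminant, computed from the unrounded dates. The actual discriminant is $\Xi+O(1/U)$. The relapse length $\beta$ is within $O(1/U)$ of the square root of its positive part, and is zero if it is negative. So we may take $\xi=\beta^2$ if $\beta>0$, and $\xi=\min(\Xi,0)$ otherwise.

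*No other switches occur.* We check each player in turn, naming dates by their reference values.

Player 1. On the reference ray with $x\le\frac12$, we have $g_1\le1-\frac7{15}\cdot\frac{16}5<0$. From 3 to 12, $y=O(\kappa)$ and $z$ is at most about $\frac34$, so $g_1$ remains negative. From 12 to 19, $g_1$ is governed by the quadratic in the third row of the table, and changes sign once. From 19 to 44 its only possible zeros are near 24. From 44 until the next round it is governed by the concave quadratic in the last row, whose larger root is 48.

Player 2. We have $g_2>0$ exactly when

$$z>\frac{\kappa\sigma+mx\theta}{\kappa+mx}. \tag{9}$$

The right side lies between $\theta$ and $\sigma$ and decreases in $x$. Before 3 and after 48 we have $z<\theta$, so $g_2<0$. From 3 to 18, the convex quadratic (8) changes sign once. From 18 to 19 both $x$ and $z$ rise, so (9) persists. From 19 to 48, $x$ is bounded away from zero, so the right side of (9) is $\theta+O(\kappa)$. The only zero there is the simple root at 44.

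Player 3. Up to 12 the sign of $g_3$ is that of (7), which has one positive root. From 12 to 18, $y$ rises and $x=O(\kappa)$ falls, so $g_3$ increases. From 18 to 20 it is governed by the quadratic in the fourth row. At the reference values it is strictly negative on $[20,44]$. It is also strictly negative on $[44,48]$, where $kY-X<2$ and $hXY>10^4$. These signs survive a small perturbation and a short relapse. After 48 the counts are constant. In terms of their new ratio $\bar\rho=Y/X$, the gain is $\kappa-(1-k\bar\rho)x-h\bar\rho x^2$, which is negative while $x>\frac14$.

Thus the path follows the stated order and comes to rest. Whenever one gain vanishes the other two do not, and the zeros are isolated. Since no gain depends on the player's own count, the continuous-time path is unique. This proves (a).

*Derivatives.* Set $\kappa=0$. Then $\chi$ disappears from all the equations. Let $u,v,w,r$ be the switching dates with reference values $12,18,19,48$, and let $X,Y,Z$ now denote the final counts. With $c,d,e,k,h$ at their reference values,

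$$m\zeta=\frac{u\,(3-(1-\sigma)u)}{(1-\theta)u-3},\qquad v^2=u(v+9),$$

$$\big(6(w-u)-7(w-v)\big)w=95(w-u)(w-v),$$

$$Z=w-3,\qquad Y=Z/\theta-u,\qquad r^2=(r-Y)(4r-3Z),\qquad X=r-v-\beta,$$

and $\Xi=16u^2-12uZ$.

Let a dot denote the derivative with respect to $u$ at the reference point, with $\beta$ fixed. Then

$$\dot v=\tfrac98,\qquad 744\dot w=798\dot v-19,\qquad \dot Y=\tfrac{11}4\dot w-1,\qquad 7\dot r=9\dot Y+3\dot w.$$

Hence $\dot w=3515/2976\in(1.18,1.19)$, and

$$\dot\Xi=192-144\dot w>0,\qquad \frac{d\log\bar\rho}{du}=\frac{\dot Y}{32}-\frac{\dot r-\dot v}{30}=\frac{220-207\dot w}{4480}<-0.0054 .$$

Also

$$\frac{d\log\zeta}{d\log\rho}=\frac{32}3,\qquad \frac{d\log\zeta}{du}=-\frac{11}{204}-\frac{1-\sigma}{12\sigma-9}<0.$$

So $u$, and with it $\Xi$, has a negative derivative with respect to $\rho$. Together with the table, this proves (b).

An increase in $\beta$ lowers $X$ and raises $\bar\rho$, so $\partial F/\partial\beta<0$. Since $\bar\rho=\rho$ at the reference point,

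$$\frac{\partial F}{\partial\xi}=\frac{d\log\bar\rho}{d\log\rho}=\frac{32}3\cdot\frac{207\dot w-220}{4480}\bigg/\left(\frac{11}{204}+\frac{1-\sigma}{12\sigma-9}\right).$$

This tends to zero as $\sigma\downarrow\frac34$. As $\sigma\uparrow1$, its limit exceeds $\frac{32}3\cdot0.0054\cdot\frac{204}{11}>1$. So it equals $0.99$ for some $\sigma\in(\frac34,1)$, which proves (c).

Finally, let $\theta$ and $m$ vary. The condition $\xi=0$ still means $u=12$. For $u=12$ and $\beta=0$, the ratio $\bar\rho$ depends on $\theta$ but not on $m$, and

$$\mu=\Xi(\bar\rho(\theta);\theta,m).$$

The function $\Xi$ depends on $m$ and $\rho$ only through $m\zeta$. So by (b), $\partial\mu/\partial m=\partial\Xi/\partial m\ne0$.

Differentiate the last display along the curve $\mu=0$. This shows that, with $\rho$ and $\mu$ held fixed,

$$\frac{\partial\Xi}{\partial\theta}=-\frac{\partial\Xi}{\partial\rho}\,\frac{d\bar\rho}{d\theta}.$$

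A change in $\theta$ changes $Y=16/\theta-12$ at a nonzero rate, and leaves $v$ and $Z$ fixed. Since $\partial\log\bar\rho/\partial Y=\frac1{32}-\frac9{210}\ne0$, we have $d\bar\rho/d\theta\neq0$. This proves (d). ∎
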